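# Parameter-free Dynamic Regret: Unannounced Movement Costs and the Price of an Unknown Scale

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider unconstrained online convex optimization (OCO) in which moving from $w_{t-1}$ to $w_t$ costs $\lambda_t\|w_t-w_{t-1}\|$. The best known dynamic regret bound, due to Qiu et al. (2026), needs each $\lambda_t$ before the move and an upper bound $L$ on all coefficients before the game. It also contains the term $L(M+P_T)$, where $M$ is the largest comparator norm and $P_T$ is the path length. We prove a bound that implies theirs and that also gives regret $\widetilde O\big(1+LM+\sqrt{(M^2+MP_T)(T+\sum_t\lambda_t)}\big)$ for 1-Lipschitz losses. This rate has no $LP_T$ term, and it holds even if $\lambda_t$ is revealed only after the move. When no bound $L$ is available, the additive term becomes $\lambda_{\max}^{1+\nu}+M^{1+1/\nu}$ for any chosen $\nu>0$, where $\lambda_{\max}=\max_t\lambda_t$. We show that this trade-off is optimal up to logarithmic factors. In particular, no doubling trick can adapt to $\lambda_{\max}$ at polylogarithmic cost.

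## 1 Introduction

In online convex optimization, a learner commits to a decision before seeing the loss that will evaluate it. In many applications, revising that decision has a price of its own. A leveraged investor, for example, holds positions of unbounded size, follows a drifting target, and pays for every trade at a rate that depends on market conditions.

Qiu, Jacobsen, Esposito and Zhang (2026) model this as unconstrained OCO with time-varying movement coefficients $\lambda_t$. For $G$-Lipschitz losses with gradients $g_t$, their main result (Theorem 4.1 there) bounds the regret against any sequence $u_1,\dots,u_T$ by

$$
\widetilde O\Bigg(L(\epsilon+M+P_T)+\sqrt{(M+P_T)\sum_{t=1}^T\big(\|g_t\|^2+\lambda_t\|g_t\|\big)\|u_t\|}\Bigg).\tag{1}
$$

Here $\epsilon>0$ and $L\ge G+2\lambda_{\max}$ are inputs to the algorithm.

This guarantee is weakest when costs spike. A single expensive round multiplies the entire path length through $LP_T$. The learner must also be warned of each spike before it moves, and must be told at the start how large a spike can be. This leads us to ask:

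> *What dynamic regret is achievable on an unbounded domain when neither the timing nor the size of the movement costs is known in advance?*

**Contributions.** We improve (1) in three ways.

1. *A stronger bound.* Theorem 4.1 holds for every envelope $r_t$ of the comparator norms, and $L$ multiplies only the total increase of that envelope. The choice $r_t=\|u_t\|$ recovers (1), including its logarithmic factors. The choice $r_t=M$ removes $LP_T$. For example, let $G=M=\epsilon=1$ and $P_T=\sqrt T$, with one coefficient equal to $T^{3/4}$ and the rest at most 1. Then (1) is of order $T^{5/4}$, while our bound is $\widetilde O(T^{3/4})$.

2. *Unannounced costs.* The same bound holds when $\lambda_t$ is revealed after the move, with $\lambda_{t+1}\|g_t\|$ in place of $\lambda_t\|g_t\|$. We prove that the original expression is unattainable in this protocol.

3. *An unknown scale.* Without a bound on $\lambda_{\max}$, we obtain a family of trade-offs between a penalty in $\lambda_{\max}$ and a penalty in $M$. Theorem 5.1 shows that they are tight up to logarithmic factors. It also refutes Remark 4.2 of Qiu et al., according to which a doubling trick removes the need to know $\lambda_{\max}$. Their theorem itself is unaffected. We show that the conclusion of the remark does hold when the running maximum of the coefficients grows gradually.

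### 1.1 Related works

**OCO with movement costs.** For a fixed coefficient, L. Zhang et al. (2021) study dynamic regret on bounded domains, and Z. Zhang et al. (2022a,b) prove comparator-adaptive static bounds. Qiu et al. (2026) is the closest work. Its sequel, Jacobsen et al. (2026), obtains first-order dynamic bounds on every time interval, assuming a bounded domain and announced coefficients. Our guarantees concern the full horizon and need neither assumption.

**Parameter-free online learning.** An unknown Lipschitz constant is known to be costly on unbounded domains (Cutkosky and Boahen, 2016). Cutkosky (2019a) controls that cost with artificial constraints, and Cutkosky and Mhammedi (2024) reduce it to $\|u\|^2+G^2$. Our caps and our first lower bound adapt these ideas to a setting where $G$ is known and the danger comes from the cost of leaving a position.

**Dynamic regret.** Path-length bounds for OCO originate with Zinkevich (2003), and L. Zhang et al. (2018) attain the optimal rate with a grid of step sizes. On unbounded domains, Jacobsen and Cutkosky (2022, 2023) combine such grids by adding the iterates, following Cutkosky (2019b). Their 2023 paper also assigns each learner a radius. We aggregate in the same way.

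## 2 Problem Setting

The game has $T\ge2$ rounds. In round $t$ the learner plays $w_t\in\mathbb R^n$, pays $f_t(w_t)+\lambda_t\|w_t-w_{t-1}\|$, and observes $g_t\in\partial f_t(w_t)$. The losses are convex and $G$-Lipschitz, and $\lambda_t\ge0$. The learner knows $G$ and $T$. We set $w_0=w_1$ and $\lambda_1=\lambda_{T+1}=0$. The regret charges only the learner for movement:

$$
R_T(u_{1:T})=\sum_{t=1}^T\big(f_t(w_t)-f_t(u_t)+\lambda_t\|w_t-w_{t-1}\|\big).
$$

We consider two protocols, each with its own per-round complexity $v_t$.

| Protocol | When $\lambda_t$ is revealed | $v_t$ |
|---|---|---|
| Announced (Qiu et al.) | before $w_t$ is chosen | $\lVert g_t\rVert^2+\lambda_t\lVert g_t\rVert$ |
| Unannounced | after $w_t$ is chosen | $\lVert g_t\rVert^2+\lambda_{t+1}\lVert g_t\rVert$ |

By convexity, it suffices to bound the linearized regret, in which $f_t$ is replaced by $\langle g_t,\cdot\rangle$. Our bounds on it are deterministic, and they use Lipschitzness only through the weaker condition

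$$
\|g_t\|\le G+\lambda_t\ \text{ for all }t,\qquad \sum_{t=1}^T\|g_t\|\le GT.\tag{2}
$$

**Goal.** Let $M=\max_t\|u_t\|$ and $P_T=\sum_{t=2}^T\|u_t-u_{t-1}\|$. An *envelope* is a sequence with $\|u_t\|\le r_t\le M$. With $r_0=0$, define

$$
Q=\sum_{t=1}^T(r_t-r_{t-1})_+,\qquad V=\sum_{t=1}^T r_tv_t .
$$

Note that $r_t\le Q$ for all $t$. The envelope $r_t=\|u_t\|$ has $Q\le M+P_T$, and the envelope $r_t=M$ has $Q=M$. We seek a bound in terms of $P_T$, $Q$ and $V$ that holds for all comparators and envelopes at once.

**Other notation.** Norms are Euclidean, and $\Pi_\rho$ is the projection onto the centered ball of radius $\rho$. We write $\iota=\log(2T(1+M/\epsilon))$. The notation $O(\cdot)$ hides absolute constants, and $\widetilde O(\cdot)$ also hides powers of $\iota$.

## 3 Parameter-free OCO with Unannounced Movement Costs

We begin with a base learner that works as long as $\|g_t\|+\lambda_t$ stays below a given tolerance $A$. It plays a magnitude times a direction, as in Cutkosky and Orabona (2018).

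> **Algorithm 1: Net-wealth Learner**
>
> **Input:** tolerance $A>0$, step size $\eta>0$, floor $\alpha>0$, cap $D\in[\alpha,\infty]$.
>
> **Initialize:** $\beta=16A$, $\gamma=1/(4T)$, $x_0=x_1=0$, $p_0=p_1=\alpha$.
>
> **For** $t=1,2,\dots$: play $y_t=p_tx_t$, observe $g_t$ and $\lambda_t$, and set
>
> $$c_t=\lambda_t\Big(\|x_t-x_{t-1}\|+\frac{|p_t-p_{t-1}|}{p_t}\Big),\qquad z_t=\frac{\langle g_t,x_t\rangle+c_t}{\beta},$$
>
> $$x_{t+1}=\Pi_1(x_t-\eta g_t),\qquad p_{t+1}=\min\big\{D,\max\{\alpha,\ p_t(1-z_t-\gamma)\}\big\}.$$

The quantity $\beta p_t$ acts as wealth, and $c_t$ bounds the last movement cost per unit of magnitude. Z. Zhang et al. (2022a) deduct movement costs from wealth when the coefficient is fixed and known. Here the cost is deducted after it has been paid. That deduction causes a further move, with a further cost, but the choice of $\beta$ makes this feedback contract by a factor of $1/8$.

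The step size $\eta$ is unrestricted. By contrast, the learning rates of Qiu et al. are all at most $1/L$, which produces a term $LP_T$. The shrinkage $\gamma$ plays the role of the stabilizing penalty of Jacobsen and Cutkosky (2022).

In the unannounced protocol, the *base learner* is Algorithm 1. In the announced protocol, it is Algorithm 1 run on epochs formed by the batching rule of Z. Zhang et al. (2022b) and Qiu et al. (2026). The decision is fixed during an epoch, and the epoch closes at the first round $t$ at which its gradient sum has norm greater than $\lambda_{t+1}$. Algorithm 1 then receives that sum, together with the coefficient of the epoch's first round.

**Proposition 3.1.** *Let $N\le T$ and suppose that $\|g_t\|+\lambda_t\le A$ for $t\le N$. Let $\|u_t\|\le r_t\le M$ for some $M\le D$, and compute $P_N$, $Q$ and $V$ over the first $N$ rounds. Put $\kappa=\log(1+4MT/\alpha)$ and*

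$$
\mathrm{Reg}_N=\sum_{t=1}^N\big(\langle g_t,y_t-u_t\rangle+\lambda_t\|y_t-y_{t-1}\|\big).
$$

*In either protocol, the decisions $y_t$ of the base learner satisfy*

$$
\mathrm{Reg}_N+A\|y_N\|\le 32A\alpha T+16AQ(2+\kappa)+\frac{2(Q+P_N)}{\eta}+\Big(19\eta+\frac1A\Big)V .
$$

The proof is in Appendix A. The term $A\|y_N\|$ on the left is a reserve: it pays for returning to the origin at any price up to $A$.

## 4 Adaptivity to the Scale of the Movement Costs

A coefficient far above $A$ can exhaust the reserve. We therefore run base learners at many tolerances, cap each one's position according to its tolerance, and retire it once the costs become too large for it.

> **Algorithm 2: Capped Aggregation**
>
> **Input:** $\epsilon>0$ and a nondecreasing cap function $D:[G,\infty)\to[0,\infty]$.
>
> **Initialize:** $J=\lceil\log_2T\rceil$, $\alpha=\epsilon/T^3$, $\mathcal L=\{2^jG:0\le j\le J\}$, $\mathcal H=\{2^j/G:|j|\le J\}$. For each $(\ell,\eta)\in\mathcal L\times\mathcal H$ with $D(\ell)\ge\alpha$, start a base learner with inputs $(5\ell,\eta,\alpha,D(\ell))$.
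>
> **For** $t=1,\dots,T$: play the sum of the active learners' decisions and pass them the feedback. Then permanently retire every learner with $\ell<\lambda_t$.

Learners with the same $\eta$ share their direction, so a round takes time $O(n\log T+\log^2T)$.

Call the coefficients *gradual* if $\lambda_t\le2\max\{G,\lambda_1,\dots,\lambda_{t-1}\}$ for all $t$. Set $\Gamma=0$ if they are gradual, and otherwise set

$$
\Gamma=\lambda_{\max}\sum_{\ell\in\mathcal L:\ \ell<\lambda_{\max}}D(\ell).
$$

**Theorem 4.1.** *Assume (2). In either protocol, for every comparator sequence, every envelope, and every $L\ge\max\{G,\lambda_{\max}\}$ with $D(L)\ge M$, Algorithm 2 satisfies*

$$
R_T(u_{1:T})=O\Big(\epsilon G+\Gamma\log T+LQ\iota+\sqrt{(Q\iota+P_T)\,V}\Big).
$$

The proof is in Appendix B. The number $L$ belongs to the analysis and is not an input. Any prior knowledge enters through the cap function.

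**Corollary 4.2.** *The following hold in either protocol.*

*(i) Known scale. Given $L\ge\max\{G,\lambda_{\max}\}$, take $D(\ell)=0$ for $\ell<L$ and $D(\ell)=\infty$ otherwise. Then*

$$
R_T(u_{1:T})=O\Big(\epsilon G+\min_r\Big\{LQ\iota+\sqrt{(Q\iota+P_T)V}\Big\}\Big),\tag{3}
$$

*where the minimum is over envelopes. In particular,*

$$
R_T(u_{1:T})=O\Big(\epsilon G+LM\iota+\sqrt{(M^2\iota+MP_T)\textstyle\sum_tv_t}\Big).\tag{4}
$$

*(ii) Unknown scale, gradual coefficients. With $D\equiv\infty$, bounds (3) and (4) hold with $L=\max\{G,\lambda_{\max}\}$.*

*(iii) Unknown scale, arbitrary coefficients. Fix $\nu>0$ and take $D(\ell)=\epsilon(\ell/G)^\nu$. With a constant depending on $\nu$,*

$$
R_T(u_{1:T})=\widetilde O\Bigg(\sqrt{(M^2+MP_T)\textstyle\sum_tv_t}+\epsilon G\Big[1+\Big(\frac{\lambda_{\max}}G\Big)^{1+\nu}+\Big(\frac M\epsilon\Big)^{1+1/\nu}\Big]\Bigg).
$$

**Remark 4.3.** In the announced protocol, the algorithm of part (i) satisfies the bound of Qiu et al. (2026, Theorem 4.1) up to an absolute constant. Appendix B checks this with their exact logarithmic factors. In (3), changes in the comparator's direction are multiplied by neither $L$ nor a logarithm.

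## 5 Lower Bounds

In this section $n=G=1$ and $f_t(w)=g_tw$. Sequences are fixed before the game, and algorithms may be randomized provided their decisions are integrable. We write $R_T(u)$ for the regret against a constant comparator $u$. The proofs are in Appendix C.

The first result shows that a learner prepared for coefficients of size $L$ pays $LM$ even on a sequence with no movement costs.

**Theorem 5.1.** *Let $L\ge2$ be an integer, $\Psi>0$ and $M\ge e^4\Psi/L$. Put $m=\lfloor\frac L2\log(LM/\Psi)\rfloor$ and let $T\ge m+L$. Suppose an algorithm for the announced protocol has $\mathbb E R_T(0)\le\Psi$ whenever $\lambda_{\max}\le L$. Then, on the sequence $g_t=-\mathbf 1\{t\le m\}$ with $\lambda_t\equiv0$,*

$$
\mathbb E R_T(M)\ge\frac{Mm}2\ge\frac{LM}8\log\frac{LM}\Psi .
$$

**The trade-off is tight.** When $\lambda_{\max}\le L$, Theorem 4.1 gives regret $\widetilde O(\epsilon+LD(L))$ at the origin. When $\lambda_t\equiv0$, it gives an additive term $\widetilde O(LM)$ for constant comparators of norm $M\le D(L)$.

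Conversely, apply Theorem 5.1 with $\Psi=LD(L)$ and $M=e^4D(L)$, for $T\ge3L$. It forces regret $LM$ on a sequence where $M\sqrt{\sum_tv_t}$ is only $M\sqrt{2L}$. In particular, a penalty $O(1+\lambda_{\max}^{1+\nu})$ forces a penalty $\Omega(M^{1+1/\nu})$, matching Corollary 4.2(iii).

**Doubling cannot work.** Suppose an algorithm that is not given $\lambda_{\max}$ satisfied (1) with $\epsilon=1$ and with $1+2\lambda_{\max}$ in place of $L$, even with extra logarithmic factors. Theorem 5.1 would apply for large $T$ with $L=\lceil T^{3/4}\rceil$, $\Psi=L\operatorname{polylog}T$ and $M=T$. It would give regret at least $MT^{3/4}$ on a sequence where the supposed guarantee is $\widetilde O(M\sqrt T)$, a contradiction. The doubling trick fails because a restart is itself a move, whose cost $\lambda_t\|w_{t-1}\|$ is uncontrolled.

The second result concerns the other features of Theorem 4.1. It applies even when the algorithm knows all the parameters below.

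**Theorem 5.2.** *Fix $M>0$ and positive integers $k,m,b$ and $L\ge2$. For every algorithm, each of the following holds on some sequence.*

*(a) Announced protocol, $T=2kL$. We have $\lambda_{\max}\le L$, and some comparator $u_t\in\{0,M\}$ that moves only when $\lambda_t=0$ has $\mathbb ER_T\ge kLM/4$. Its path length is at most $2kM$, and the envelope $r_t=u_t$ has $Q\le kM$ and $V\le kLM$.*

*(b) Announced protocol, $T=kmb$. We have $\lambda_2=\dots=\lambda_T=b-1$, and some comparator with $|u_t|=M$ and $P_T\le2(k-1)M$ has*

$$
\mathbb ER_T\ge M\sqrt{kbT/2}\ge\tfrac12\sqrt{(M^2+MP_T)\textstyle\sum_tv_t}.
$$

*(c) Unannounced protocol, $T=2b^2$. We have $\lambda_{\max}\le\sqrt{2T}$ and $\lambda_t|g_t|=0$ for all $t$, yet $\mathbb ER_T(u)=\Omega(MT^{3/4})$ for some $u\in\{-M,M\}$.*

In (a), $\sqrt{(Q+P_T)V}\le kM\sqrt{3L}$. Taking $k=L$ shows that $LQ$ in (3) cannot be replaced by $LM$, even if the comparator is charged for its own movement. Part (b), a standard block construction, matches the square-root term of (4). Part (c) shows that the announced bound, which would be $\widetilde O(M\sqrt T)$ there, is unattainable without announcements.

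## 6 Application to Delayed Feedback

Suppose there are no movement costs, but $g_t$ arrives at the end of round $t+d_t\le T$. Let $d_{\rm tot}=\sum_td_t$, and let $\sigma_t=|\{s<t:s+d_s\ge t\}|$ count the missing gradients. The reduction of Qiu et al. feeds a movement-cost algorithm the sum of the gradients arriving in each round, with announced coefficients $\lambda_t=G\sigma_t$. These coefficients are gradual, so Corollary 4.2(ii) applies.

**Corollary 6.1.** *With this reduction and no prior knowledge of the delays, Algorithm 2 with $D\equiv\infty$ satisfies*

$$
\sum_{t=1}^T\big(f_t(w_t)-f_t(u_t)\big)=\widetilde O\Big(\epsilon G+G\sqrt{(M^2+MP_T)(T+d_{\rm tot})}\Big).
$$

This removes the term $GP_T\max_t\sigma_t$ from Theorem 5.2 of Qiu et al. The proof is in Appendix D.

## 7 Conclusion

On an unbounded domain, advance notice of each coefficient can be dropped at the cost of an index shift. Advance knowledge of their maximum has a polynomial value, unless that maximum grows gradually. Our algorithm still needs $G$ and $T$, and the exact logarithmic factors in the trade-off remain open.

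## A Omitted Details from Section 3

We first prove a finer bound for Algorithm 1, which serves both protocols.

**Lemma A.1.** *Run Algorithm 1 for $N\le T$ rounds with $\|g_t\|\le A$ and $\lambda_t\le A$, and let $\|u_t\|\le r_t\le M\le D$. Put $\delta_t=\min\{\eta\|g_t\|,2\}$ and read $\lambda_{N+1}$ as $0$. Then*

$$
\mathrm{Reg}_N+A\|y_N\|\le32A\alpha T+AQ(16\kappa+14)+\frac{2Q+P_N}\eta+\sum_{t=1}^Nr_t(\|g_t\|+\lambda_{t+1})\Big(2\delta_t+\frac{\|g_t\|}{4A}\Big).
$$

*Proof.* Write $s_t=z_t+\gamma$ and $q_{t+1}=p_t(1-s_t)$. Note that $\|x_t\|\le1$ and $\|x_{t+1}-x_t\|\le\delta_t$.

**Step 1: the movement feedback contracts.** We show by induction that $c_t\le3A$, starting from $c_1=0$. If $c_t\le3A$, then $|z_t|\le1/4$ and $|s_t|\le1/2$. Since $p_t\in[\alpha,D]$, the clipped value $p_{t+1}$ lies between $p_t$ and $q_{t+1}$. Hence

$$
p_{t+1}\ge p_t/2,\qquad |p_{t+1}-p_t|\le2|s_t|\,p_{t+1}.
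$$

For $t<N$ this gives $c_{t+1}\le\lambda_{t+1}(\delta_t+2|s_t|)\le3A$, completing the induction. Substituting $|s_t|\le(\|g_t\|+c_t)/\beta+\gamma$ in the same inequality gives

$$
c_{t+1}\le\lambda_{t+1}\Big(\delta_t+\frac{\|g_t\|}{8A}\Big)+\frac{c_t}8+\frac A{2T}.
$$

Let $K=\sum_tr_tc_t$ and $E=\sum_tr_t\lambda_{t+1}(\delta_t+\|g_t\|/(8A))$. Using $c_1=0$, $c_t\le3A$ and $r_t\le Q$,

$$
K\le\sum_{t<N}r_tc_{t+1}+3AQ\le E+\frac K8+\frac72AQ .
$$

Therefore

$$
K\le\tfrac87E+4AQ.\tag{5}
$$

**Step 2: the magnitude.** Since $\|y_t-y_{t-1}\|\le p_t\|x_t-x_{t-1}\|+|p_t-p_{t-1}|$, we have

$$
\langle g_t,y_t\rangle+\lambda_t\|y_t-y_{t-1}\|\le\beta p_tz_t.\tag{6}
$$

Consider the function $F(p)=p-r_t\log p$. Clipping down to $D$ does not increase $F$, because $D\ge r_t$. Clipping up to $\alpha$ increases $F$ by at most $\alpha$. Thus $F(p_{t+1})\le F(q_{t+1})+\alpha$.

We combine this with $-\log(1-s)\le s+s^2$ for $|s|\le1/2$, as in the analysis of Prod (Cesa-Bianchi et al., 2007):

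$$
p_tz_t=p_t-q_{t+1}-\gamma p_t\le p_t-p_{t+1}-\gamma p_t+\alpha+r_t\log\frac{p_{t+1}}{p_t}+r_t(s_t+s_t^2).\tag{7}
$$

Set $r_{N+1}=0$ and $\Delta_t=(r_t-r_{t+1})_+$. Then $\Delta_t\le M$ and $\sum_{t\le N}\Delta_t=Q$. For $0<\Delta\le M$ and $p>0$,

$$
\Delta\log\frac p\alpha=\Delta\log\frac\Delta{\alpha\gamma}+\Delta\log\frac{\gamma p}\Delta\le\Delta\kappa+\gamma p .
$$

Since $p_1=\alpha$ and $p_t\ge\alpha$, summation by parts yields

$$
\sum_{t=1}^Nr_t\log\frac{p_{t+1}}{p_t}=\sum_{t=1}^N(r_t-r_{t+1})\log\frac{p_{t+1}}\alpha\le Q\kappa+\gamma\sum_{t=2}^{N+1}p_t .
$$

Sum (7) and multiply by $\beta$. As $\beta(1-\gamma)p_{N+1}\ge6Ap_N\ge A\|y_N\|$, we obtain

$$
\beta\sum_tp_tz_t+A\|y_N\|\le32A\alpha T+16AQ\kappa+\beta\sum_tr_t(s_t+s_t^2).\tag{8}
$$

Next, $s_t^2\le3(\|g_t\|^2+c_t^2)/\beta^2+3\gamma^2$ and $c_t\le3A$ imply

$$
\beta(s_t+s_t^2)\le\langle g_t,x_t\rangle+\frac{\|g_t\|^2}{4A}+\frac{25}{16}c_t+\frac{7A}T .
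$$

Together with (5), this gives

$$
\beta\sum_tr_t(s_t+s_t^2)\le\sum_tr_t\Big(\langle g_t,x_t\rangle+\frac{\|g_t\|^2}{4A}\Big)+2E+14AQ.\tag{9}
$$

**Step 3: the direction.** For $\|\xi\|\le1$, the optimality condition of the projection is

$$
\eta\langle g_t,x_{t+1}-\xi\rangle\le\langle x_t-x_{t+1},x_{t+1}-\xi\rangle .
$$

Take $\xi=u_t/r_t$ and multiply by $r_t$ to get

$$
\eta\langle g_t,r_tx_{t+1}-u_t\rangle\le\frac{r_t}2\big(\|x_t\|^2-\|x_{t+1}\|^2\big)+\langle x_{t+1}-x_t,u_t\rangle .
$$

This also holds when $r_t=0$, since then $u_t=0$. After summation by parts, the two terms on the right contribute at most $Q/2$ and $\|u_N\|+P_N\le Q+P_N$. Hence

$$
\sum_t\langle g_t,r_tx_t-u_t\rangle\le\frac{2Q+P_N}\eta+\sum_tr_t\|g_t\|\delta_t.\tag{10}
$$

Combining (6), (8), (9) and (10) proves the lemma. ∎

**Proof of Proposition 3.1.** In the unannounced protocol, the last sum in Lemma A.1 is at most $(2\eta+1/(4A))V$, which suffices.

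Consider the announced protocol. We may declare that an epoch closes at round $N$, since this does not affect $y_1,\dots,y_N$. Let $h_t$ be the epoch's gradient sum if an epoch closes at $t$, and let $h_t=0$ otherwise. Define the buffer $H_t=\sum_{s\le t}(g_s-h_s)$. By the batching rule,

$$
H_0=H_N=0,\qquad H_{t-1}+g_t=H_t+h_t,\qquad\|H_{t-1}\|\le\lambda_t,\qquad\|h_t\|\le A .
$$

Moreover, at least one of $H_t$ and $h_t$ is zero.

*Size of the batched gradients.* For $\mu>0$, let $\phi_\mu(s)=s\min\{\mu s,1\}$. This function is nondecreasing, and $\phi_\mu(s')-\phi_\mu(s)\le\mu(s'^2-s^2)$ for $s'\ge s\ge0$. Therefore

$$
\phi_\mu(\|h_t\|)+\phi_\mu(\|H_t\|)=\phi_\mu(\|H_{t-1}+g_t\|)\le\phi_\mu(\|H_{t-1}\|)+2\mu v_t .
$$

Multiply by $r_t$, sum by parts, and use $\phi_\mu(\|H_{t-1}\|)\le A$:

$$
\sum_tr_t\phi_\mu(\|h_t\|)\le2\mu V+AQ.\tag{11}
$$

*Regret on epochs.* Apply Lemma A.1 to the epochs, with $u_t$ and $r_t$ sampled at the closing rounds. Passing to a subsequence increases neither $Q$ nor the path length. The coefficient that follows a closing round $t$ is at most $\|h_t\|$; for $t=N$ the lemma reads it as zero. By (11), the last sum in the lemma is thus at most

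$$
\sum_tr_t\Big(8\phi_\eta(\|h_t\|)+\tfrac12\phi_{1/A}(\|h_t\|)\Big)\le16\eta V+\frac VA+\frac{17}2AQ.\tag{12}
$$

*Comparator drift within epochs.* The learner's total cost is the same in both games. So $\mathrm{Reg}_N$ equals the regret on epochs plus

$$
\sum_t\langle h_t-g_t,u_t\rangle=\sum_t\langle H_{t-1}-H_t,u_t\rangle .
$$

Let $S$ be the map of Lemma E.1. We have $S(H_t)=S(H_{t-1}+g_t)-S(h_t)$, so the first part of that lemma gives

$$
\|S(H_{t-1})-S(H_t)\|\le\eta v_t+\phi_\eta(\|h_t\|).
$$

By its second part and (11), the drift term is at most $P_N/\eta+3\eta V+AQ$. Adding (12) and the remaining terms of Lemma A.1 proves the proposition, since $14+\frac{17}2+1\le32$. ∎

## B Omitted Details from Section 4

**Proof of Theorem 4.1.** Regard a retired learner as playing zero. For learner $i=(\ell,\eta)$, let

$$
C_i=\sum_{t=1}^T\big(\langle g_t,y^i_t\rangle+\lambda_t\|y^i_t-y^i_{t-1}\|\big).
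$$

Convexity and the triangle inequality give

$$
R_T(u_{1:T})\le\sum_iC_i-\sum_t\langle g_t,u_t\rangle.\tag{13}
$$

*Cost of each learner.* By (2), $\|g_t\|+\lambda_t\le5\ell$ whenever $\lambda_t\le2\ell$. We apply Proposition 3.1 with $u_t=0$ and $r_t=0$.

If $\ell\ge\lambda_{\max}$, the learner never retires, and $C_i\le160\ell\alpha T$. Otherwise, let $\tau\ge2$ be the first round with $\lambda_\tau>\ell$. There are two cases.

- If the coefficients are gradual, then $\lambda_\tau\le2\ell$ and $\lambda_{\tau+1}\le4\ell$. Apply the proposition with $N=\tau$. The reserve $5\ell\|y^i_\tau\|$ covers the final move, so again $C_i\le160\ell\alpha T$.
- If they are not, apply it with $N=\tau-1$. Rounds $\tau$ and $\tau+1$ add at most $(\|g_\tau\|+2\lambda_\tau+\lambda_{\tau+1})D(\ell)\le5\lambda_{\max}D(\ell)$, using (2) and $G\le\ell<\lambda_{\max}$.

Since $\sum_{\ell\in\mathcal L}\ell\le4GT$ and $|\mathcal H|=2J+1$, it follows that

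$$
B:=\sum_i(C_i)_+=O(\epsilon G+\Gamma\log T).
$$

By (2) and (13), we always have

$$
R_T(u_{1:T})\le B+GTM.\tag{14}
$$

*Tuning.* If $M<\alpha$, then (14) proves the theorem. Otherwise, define

$$
\ell^*=\max\Big\{L,\sqrt{\tfrac V{Q\iota}}\Big\},\qquad\rho^*=\max\Big\{\tfrac GT,\sqrt{\tfrac V{Q+P_T}}\Big\}.
$$

We claim that

$$
R_T(u_{1:T})\le B+O\big(\epsilon G+\ell^*Q\iota+\rho^*(Q+P_T)\big).\tag{15}
$$

If $\max\{\ell^*,\rho^*\}>GT$, this follows from (14), because $M\le Q$ and $\iota\ge1$.

Otherwise the grids contain $\ell$ and $\eta$ with $\ell\in[\ell^*,2\ell^*]$ and $1/\eta\in[\rho^*,2\rho^*]$. This learner exists because $D(\ell)\ge D(L)\ge M\ge\alpha$. It never retires because $\ell\ge\lambda_{\max}$. In (13), assign the comparator to this learner and bound the other learners' costs by $B$. Proposition 3.1 then gives (15), since

$$
\kappa\le4\iota,\qquad V/\ell\le\ell^*Q\iota,\qquad\eta V\le\rho^*(Q+P_T).
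$$

Finally, $P_T\le2TQ$ gives $(G/T)(Q+P_T)\le3GQ\le3LQ$. Substituting the definitions of $\ell^*$ and $\rho^*$ into (15) finishes the proof. ∎

**Proof of Corollary 4.2.** In parts (i) and (ii), $\Gamma=0$ and $D(L)=\infty$. Bound (4) is the case $r_t=M$.

In part (iii), take $r_t=M$ and $L=\max\{G,\lambda_{\max},G(M/\epsilon)^{1/\nu}\}$. Summing a geometric series gives

$$
\Gamma\le\frac{\epsilon G(\lambda_{\max}/G)^{1+\nu}}{1-2^{-\nu}} .
$$

To bound $LM$, apply $xy\le x^{1+\nu}+y^{1+1/\nu}$ with $x=L/G$ and $y=M/\epsilon$. ∎

**Proof of Remark 4.3.** The exact bound of Qiu et al. is

$$
O\Big(L(\epsilon\log T+\widetilde M+\widetilde P)+\sqrt{(\widetilde M+\widetilde P)V}\Big),
$$

where $V$ is computed with $r_t=\|u_t\|$, and

$$
\widetilde M=M\big(1+\log(1+MT/\epsilon)\big),\qquad\widetilde P=P_T\big(1+\log(1+4MT^2/\epsilon)\big).
$$

If $M\le\epsilon/T$, then (14) gives regret $O(\epsilon G)$. Otherwise, use (3) with $r_t=\|u_t\|$, for which $Q\le M+P_T$. In this range $P_T\iota\le2\widetilde P$, so only the terms involving $M\iota$ remain.

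- If $M\ge\epsilon/\sqrt T$, then $M\iota\le3\widetilde M$.
- If $M<\epsilon/\sqrt T$, then $\iota=O(\log T)$ and $V\le2L^2TM$. Hence $LM\iota+\sqrt{M\iota V}=O(\epsilon L\log T)$. ∎

## C Omitted Details from Section 5

A *trap after round $t$* consists of the rounds $s=t+1,\dots,t+L$, with $g_s=1$ and $\lambda_s=L$. Each decision in the trap is at least $w_t$ minus the total movement during the trap. Hence every learner pays

$$
\sum_{s=t+1}^{t+L}\big(w_s+L|w_s-w_{s-1}|\big)\ge Lw_t.\tag{16}
$$

Even in the announced protocol, $w_t$ is chosen before the trap is revealed.

**Proof of Theorem 5.1.** On the stated sequence, let $W_t=\Psi+\sum_{s\le t}\mathbb Ew_s$. Fix $t\le m$. Consider the sequence that agrees with the stated one through round $t$, continues with a trap, and is zero afterwards. The law of $w_1,\dots,w_t$ is the same on both sequences. The hypothesis and (16) therefore give

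$$
-\sum_{s\le t}\mathbb Ew_s+L\,\mathbb Ew_t\le\Psi .
$$

Equivalently, $L(W_t-W_{t-1})\le W_t$. Iterating from $W_0=\Psi$,

$$
W_m\le\Psi\Big(\frac L{L-1}\Big)^m\le\Psi e^{2m/L}\le LM .
$$

The assumption on $M$ gives $m\ge2L$. Thus $\mathbb ER_T(M)\ge Mm-W_m\ge Mm/2$. The last inequality of the theorem follows from $\lfloor x\rfloor\ge x/2$ for $x\ge1$. ∎

**Proof of Theorem 5.2.** In each part we draw a random sequence on which the learner's expected total cost is nonnegative. We then bound the expected gain of a comparator determined by the sequence. Averaging gives a fixed sequence with the stated regret.

*(a)* Call a round *good* if $g_t=-1$ and $\lambda_t=0$. Generate good rounds, and after each one independently insert a trap with probability $1/L$. Stop once there have been $kL$ good rounds or $k$ traps, completing the last trial and its trap if there is one. Pad with zeros to length $2kL$. Let $N$ and $X$ count the good rounds and the traps.

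By (16), a good round $t$ and its possible trap cost at least $w_t(L\zeta-1)$, where $\zeta$ is the trap indicator. This has mean zero given the past and $w_t$. So the learner's expected cost is nonnegative.

The stopping rule gives $X+N/L\ge k$, and Wald's identity gives $\mathbb EX=\mathbb EN/L$. Hence $\mathbb EN\ge kL/2$.

Let $u_t=M$ on the good rounds that are not immediately followed by a trap, and let $u_t=0$ elsewhere. Its expected gain is $M(1-1/L)\mathbb EN\ge kLM/4$. It moves only when $\lambda_t=0$. It is nonzero on at most $k$ intervals, which together contain at most $kL$ rounds, each with $v_t=1$. The bounds on $P_T$, $Q$ and $V$ follow.

*(b)* If rounds $t_1<\dots<t_j$ with $j\le b$ share a gradient $\xi\in\{-1,1\}$, then

$$
\sum_{i=1}^j\xi w_{t_i}+(b-1)\sum_{t_1<t\le t_j}|w_t-w_{t-1}|\ge j\xi w_{t_1}.\tag{17}
$$

Split time into blocks of length $b$, and give each block an independent uniform sign as its gradient. The right side of (17) has mean zero, so the learner's expected cost is nonnegative.

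On each of $k$ consecutive groups of $m$ blocks, let the comparator be the better of $\pm M$. Khinchin's inequality (Szarek, 1976) states that $\mathbb E|\sum_ia_i\xi_i|\ge(\sum_ia_i^2/2)^{1/2}$ for independent uniform signs $\xi_i$. The expected gain is therefore at least $kMb\sqrt{m/2}=M\sqrt{kbT/2}$. The last inequality of (b) uses $\sum_tv_t\le bT$ and $M+P_T\le2kM$.

*(c)* Make each round independently active or idle with probability $1/2$. An idle round has $g_t=0$ and $\lambda_t=2b$, except that $\lambda_1=0$. Active rounds have $\lambda_t=0$. They are grouped in order into blocks of $b$, the last possibly shorter, and each block receives an independent uniform sign as its gradient.

In the unannounced protocol, the type of round $t$ is independent of $(w_{t-1},w_t)$. Hence

$$
\mathbb E\big[\lambda_t|w_t-w_{t-1}|\big]=b\,\mathbb E|w_t-w_{t-1}| .
$$

After this substitution, condition on the types and apply (17) to each block. This shows that the learner's expected cost is nonnegative.

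With probability at least $1/2$ there are at least $b$ full blocks. By Khinchin's inequality, the better of $\pm M$ gains at least $\frac M2\sqrt{b^3/2}=\Omega(MT^{3/4})$ in expectation. ∎

## D Omitted Details from Section 6

**Proof of Corollary 6.1.** Let $h_t$ be the sum of the $n_t$ gradients that arrive at the end of round $t$. Then

$$
n_t=1+\sigma_t-\sigma_{t+1},\qquad\sigma_1=\sigma_{T+1}=0,\qquad\sum_tn_t=T,\qquad\sum_t\sigma_t=d_{\rm tot}.
$$

In particular, $n_t\le1+\sigma_t$, so $(h_t,\lambda_t)$ satisfies (2). Also $\sigma_{t+1}\le\sigma_t+1$, so the coefficients are gradual and $\max_t\sigma_t\le\sqrt{2d_{\rm tot}}$. As in Qiu et al.,

$$
\sum_tn_t\sigma_t=d_{\rm tot}+\sum_{t\ge2}\sigma_t(\sigma_t-\sigma_{t-1})\le2d_{\rm tot}.
$$

Thus $\sum_t(\|h_t\|^2+\lambda_t\|h_t\|)\le G^2(T+4d_{\rm tot})$.

Let $Z_t=\sum_{s\le t}(g_s-h_s)$. Then $Z_0=Z_T=0$ and $\|Z_{t-1}\|\le\lambda_t$. Summation by parts gives

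$$
\sum_t\langle g_t,w_t-u_t\rangle\le\sum_t\big(\langle h_t,w_t-u_t\rangle+\lambda_t\|w_t-w_{t-1}\|\big)+\sum_t\langle Z_{t-1}-Z_t,u_t\rangle .
$$

Corollary 4.2(ii) bounds the first sum as required. By Lemma E.1, for every $\eta>0$ the second sum is at most

$$
\frac{P_T}\eta+\eta MG^2\sum_t(1+n_t)(1+\sigma_t)\le\frac{P_T}\eta+\eta MG^2(2T+3d_{\rm tot}).
$$

The infimum over $\eta$ is $2G\sqrt{MP_T(2T+3d_{\rm tot})}$. ∎

## E Auxiliary Lemma

**Lemma E.1.** *Let $\eta>0$ and $S(x)=x-\Pi_{1/\eta}(x)$. For all $x,x'$,*

$$
\|S(x)-S(x')\|\le\|x-x'\|\min\big\{1,\ \eta\max\{\|x\|,\|x'\|\}\big\}.
$$

*Moreover, if $Z_0=Z_N=0$ and $\|u_t\|\le r_t$, then*

$$
\sum_{t=1}^N\langle Z_{t-1}-Z_t,u_t\rangle\le\frac{P_N}\eta+\sum_{t=1}^Nr_t\|S(Z_{t-1})-S(Z_t)\| .
$$

*Proof.* Projections onto closed convex sets are firmly nonexpansive, so $S$ is nonexpansive. It also vanishes on the ball of radius $1/\eta$. These two facts give the first claim.

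For the second, write $Z_t=\Pi_{1/\eta}(Z_t)+S(Z_t)$. By summation by parts, the projected components contribute

$$
\sum_{t<N}\langle\Pi_{1/\eta}(Z_t),u_{t+1}-u_t\rangle\le P_N/\eta .
$$

The Cauchy–Schwarz inequality bounds the remaining components. ∎
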